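# The Zeros and Extreme Points of Complex Chebyshev Polynomials on Regions with a Corner

Claude

*Autonomous unpublished manuscript*

Let $B$ be a closed Jordan region with a corner at which two analytic arcs meet at an interior angle strictly between $0$ and $\pi$. It is shown that the zeros of the Chebyshev polynomials $T_n$ of $B$ are asymptotically distributed like the equilibrium measure. If, in addition, the whole boundary is piecewise analytic, then $T_n$ has $n+o(n)$ extreme points with the same distribution, and on no boundary arc is $|T_n|/\|T_n\|_\infty$ geometrically close to $1$. Applications include all polygons and all circular sectors with opening between $0$ and $2\pi$.

Hat ein Jordanbereich eine von zwei analytischen Bögen gebildete Ecke mit Innenwinkel echt zwischen $0$ und $\pi$, so verteilen sich die Nullstellen seiner Tschebyscheff-Polynome nach dem Gleichgewichtsmaß. Ist außerdem der ganze Rand stückweise analytisch, so gilt dasselbe für die Extremalpunkte, deren Anzahl dann $n+o(n)$ beträgt.

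## 1. Introduction

Complex Chebyshev polynomials (T-polynomials) are known in closed form for few sets. Opfer [12] computed them for ellipses, a square, a rectangle, and circular sectors, and recorded their extreme points. On an ellipse the zeros stay away from the boundary, there are $2n$ extreme points, and the modulus on the boundary is constant up to a geometrically small relative error. We ask how far these properties extend to his other regions, and show that all three fail there.

The zeros stay in a compact subset of a Jordan domain exactly when its boundary is analytic (Saff and Totik [18]). If there is an inward corner, they follow the equilibrium measure (Saff and Stylianopoulos [17]). The latter result holds for all asymptotically extremal polynomials. Nothing so general is true for outward corners, since the Bergman polynomials of the square have their zeros on the diagonals [10]. For T-polynomials the case of convex polygons was raised by Christiansen, Simon, and Zinchenko [4]. Computations led Rubin [16] to conjecture that, on piecewise analytic boundaries, a corner forces the equilibrium distribution along a subsequence, as it does for Faber polynomials [9]. We prove this for outward corners, and for the full sequence.

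The asymptotics of the norms are known for curves with corners [11] and for analytic arcs [3]. For best approximations to a fixed function, Blatt, Saff, and Totik [1] found the distribution of selected subsets of the extreme points along a subsequence. That result does not bound their total number.

Throughout, $B$ is the closure of a bounded Jordan domain and $\omega$ is its equilibrium measure. The function $\Phi$ maps the exterior of $B$ conformally onto that of the unit disk, fixing $\infty$. We put $g=\log|\Phi|$ outside $B$ and $g=0$ on $B$. Let $T_n$ be the monic polynomial of degree $n$ with least maximum norm on $B$, and let

$$P=P_n=T_n/\|T_n\|_\infty,\qquad E_n=\{z\in B:|P_n(z)|=1\}. \tag{1.1}$$

We say that $B$ has an *outward corner* of angle $\theta$, $0<\theta<\pi$, if the following holds after a rigid motion. Near $0$ the boundary consists of two arcs $\Gamma_\pm=\gamma_\pm([0,s_0))$, where $\gamma_\pm$ are conformal near $0$ with $\gamma_\pm(0)=0$ and $\gamma_\pm'(0)=e^{\pm i\theta/2}$, and $B$ contains the small positive numbers. We call $\partial B$ *piecewise analytic* if it consists of finitely many arcs $\gamma([0,1])$ with $\gamma$ conformal near $[0,1]$.

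If $B$ has an outward corner, we shall prove that, in the weak* sense and counting multiplicities,

$$\frac1n\sum_{T_n(z)=0}\delta_z\to\omega . \tag{1.2}$$

If $\partial B$ is also piecewise analytic, we shall prove that

$$\frac1n\sum_{z\in E_n}\delta_z\to\omega, \tag{1.3}$$

and that every nondegenerate arc $\Gamma\subset\partial B$ satisfies the lower bound

$$\max_{\Gamma}\,(1-|P_n|^2)\ge e^{-o(n)}. \tag{1.4}$$

The proof is indirect. If (1.2) fails, Kolmogorov's criterion forces $|P_n|^2-1$ to have a holomorphic square root near the corner, and this root starts a recurrence which ends in a contradiction. The comparison of quadrature formulas in Section 4 is borrowed from one-sided approximation [2]. The recurrence in Section 5 is a form of the rule for frieze patterns [5], and was suggested by the fusion relations for anharmonic oscillators [6].

Standard potential theory is taken from [14]. We often use the following fact [8, Theorem 4.1.9]. A sequence $v_n$ of subharmonic functions on a domain, locally uniformly bounded above, has a subsequence which either tends to $-\infty$ locally uniformly or converges in $L^1_{\rm loc}$ to a subharmonic function $v$. In the second case the Riesz measures converge, and $\limsup\max_K(v_n-k)\le\max_K(v-k)$ for compact $K$ and continuous $k$. We admit $-\infty$ as a limit function and pass to subsequences without changing notation. We write $f^*(z)=\overline{f(\bar z)}$.

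## 2. Consequences of Kolmogorov's Criterion

By the dual form of the criterion [15] there are distinct points $z_1,\dots,z_l\in E_n$, $l\le 2n+1$, and weights $m_k>0$ such that

$$\sum m_k=n,\qquad \sum m_k\overline{P(z_k)}\,v(z_k)=0 \tag{2.1}$$

for all polynomials $v$ of degree less than $n$. The choice $v(t)=(P(z)-P(t))/(z-t)$ gives the classical identity (compare Fekete [7])

$$C(z):=\sum\frac{m_k}{z-z_k}=P(z)\sum\frac{m_k\overline{P(z_k)}}{z-z_k}. \tag{2.2}$$

Thus $C=nT_nQ/\prod(z-z_k)$ with a monic polynomial $Q$. In particular $l\ge n+1$.

The zeros of $C$ lie in the convex hull of $B$. Outside $B$, every limit of $C/n$ is the Cauchy transform of a probability measure and does not vanish identically. By Hurwitz's theorem, the limit distributions of the zeros of $T_n$ and of $Q$ are therefore carried by $B$.

Near $\infty$ the function $g-n^{-1}\log|P|$ is harmonic and nonnegative. It tends to $0$ at $\infty$, because $\|T_n\|_\infty^{1/n}\to\operatorname{cap}B$, and hence also near $\infty$. Consequently, if the left side of (1.2) tends to $\omega_0$ along a subsequence, then in $L^1_{\rm loc}$

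$$n^{-1}\log|P(z)|\to u(z)=\int\log|z-t|\,d\omega_0(t)-\log\operatorname{cap}B, \tag{2.3}$$

where $u\le g$ everywhere and $u=g$ outside $B$.

**THEOREM 1.** *Every weak\* limit $\omega_1$ of $n^{-1}\sum_k\delta_{z_k}$ satisfies $\omega_1\ge\omega$.*

*Proof.* We may assume that $n^{-1}\sum_{Q(z)=0}\delta_z\to\omega_2$. Since $n^{-1}\log|C(z)|\to0$ for large $|z|$, the measures $\omega_1$ and $\omega+\omega_2$ have the same potential there. So they agree on harmonic polynomials. Let $f\ge0$ be continuous on $\partial B$ and extend it harmonically to $B$. By Walsh's theorem it is a uniform limit of harmonic polynomials. Hence $\int f\,d\omega_1=\int f\,d\omega+\int f\,d\omega_2\ge\int f\,d\omega$. ∎

For the function $u$ in (2.3) the maximum principle leaves two possibilities.

*Case I: $u=0$ in the interior of $B$.* Then $\omega_0$ is carried by $\partial B$ and agrees with $\omega$ on harmonic polynomials. Thus $\omega_0=\omega$ and $u=g$.

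*Case II: $u<0$ in the interior of $B$.* Then $P\to0$ locally uniformly there, and by (2.2) so does $C/n$. Any limit of $n^{-1}\sum m_k\delta_{z_k}$ thus has constant potential in the interior of $B$. The potential is then constant on $B$, because a domain is non-thin at its boundary points. So this limit is $\omega$, and locally uniformly

$$C/n\to0\ \text{ inside } B,\qquad C/n\to\Phi'/\Phi\ \text{ outside } B. \tag{2.4}$$

Since $\Phi'/\Phi$ has no zeros, compact sets outside $B$ are eventually free of zeros of $P$. Therefore

$$n^{-1}\log|P|\to g\quad\text{locally uniformly outside } B. \tag{2.5}$$

In both cases we shall use the following functions. For an analytic boundary arc with conformal parametrization $\gamma$, put

$$D(s)=1-P(\gamma(s))\overline{P(\gamma(\bar s))},\qquad G(s)=g(\gamma(s))+g(\gamma(\bar s)). \tag{2.6}$$

Then $D$ is holomorphic, $|D|\le2e^{nG}$, and $D\ge0$ on the parameter interval. Each extreme point interior to the arc is thus a zero of $D$ of order at least two. Near the open parameter interval, the Riesz measure of $G$ is the pull-back of $2\omega$.

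## 3. Reflection at a Corner

In Sections 3–5 we assume that $B$ has an outward corner at $0$ and that Case II holds along a subsequence. Put

$$\lambda=2-\theta/\pi,\qquad \tau=\theta/(2\lambda)\in(0,\pi/2),\qquad L=2\pi/\lambda=\pi+2\tau .$$

Let $h$ be the even $L$-periodic function with $h(y)=\sin(y-\tau)$ on $[0,L]$, and let $h_0=\max(h,0)$. Then

$$h(y+\tau)+h(y-\tau)=2h_0(y)\cos\tau. \tag{3.1}$$

At a Dini-smooth corner of opening $\alpha\pi$, a conformal map onto a half plane behaves like a nonzero multiple of $z^{1/\alpha}$ [13, Theorem 3.9]. Applied to the exterior of $B$, this gives a constant $a>0$ with

$$g(e^{\lambda(x+iy)})=ae^x(h_0(y)+o(1)),\qquad x\to-\infty, \tag{3.2}$$

uniformly in $y$. Applied to the interior, it gives a map $\varphi$ onto the upper half plane with $|\varphi(z)|\sim|z|^{\pi/\theta}$ as $z\to0$.

Let $z_\pm$ be the Schwarz reflection of $z$ in $\Gamma_\pm$. If $z$ is an interior point of $B$ near $0$, both reflections lie outside $B$. We define

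$$P_\pm(z)=\overline{P(z_\pm)},\qquad g_\pm(z)=g(z_\pm),\qquad p=P-1/P_+-1/P_- .$$

By (2.5) we may assume that $n^{-1}\log|p|$ has a subharmonic limit $u_0$ in the interior of $B$ near $0$. It satisfies $u_0\le\max(u,-g_+,-g_-)<0$.

**THEOREM 2.** *In Case II, $u_0(z)\le-(a\sin2\tau+o(1))|z|^{1/\lambda}$ as $z\to0$.*

*Proof.* Form $D$ and $G$ for $\Gamma_\pm$ and let $v$ be a limit of $n^{-1}\log|D|$. By Theorem 1, either $v\equiv-\infty$ or the Riesz measure of $v$ dominates that of $G$ near the open arc. So $u_\pm=(v-G)\circ\gamma_\pm^{-1}$ is subharmonic near $\Gamma_\pm\setminus\{0\}$. It is nonpositive and invariant under the reflection. Inside $B$ it is the limit of $n^{-1}\log|P-1/P_\pm|$, which is negative. Hence $u_\pm<0$ on the open arc too, and on its inner side

$$\max(u_0,-g_\mp)=\max(u_\pm,-g_\mp). \tag{3.3}$$

Put $t=\frac{\theta}{\pi\lambda}\log|\varphi|$, so that $e^t\sim|z|^{1/\lambda}$. Fix $0<c<a\sin2\tau$. By (3.2) there is a $t_0$ such that $g_\mp>ce^t$ on $\Gamma_\pm$ for $t\le t_0+1$. By (3.3) and upper semicontinuity, there is a $\kappa>0$ such that $u_0\le-\kappa$ on the crosscut $t=t_0$ and $u_\pm\le-\kappa$ at its ends.

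Let $b=-ce^{s}(1+t-s)$, where $s<t_0$ is any number so negative that $b>-\kappa$ for $t=t_0$. On $\Gamma_\pm$ we have $b\ge-ce^t>-g_\mp$. By (3.3), therefore, $\max(u_0,b)=\max(u_\pm,b)$ near these arcs. It follows that $\max(u_0,b)-b$, as a function of $\varphi$, extends by reflection to a subharmonic function in a punctured disk. It vanishes near the center, where $b>0$, and on the circle $t=t_0$. Thus $u_0\le b$ for $t\le t_0$. For $t=s$ this reads $u_0\le-ce^s$. ∎

To treat both reflections at once we take four copies $U_0,\dots,U_3$ of a neighborhood of $0$, called charts. We define a map $\chi$ near their origins by

$$U_0\xrightarrow{\ \gamma_-^{-1}\ }U_1\xrightarrow{\ \gamma_-^*\ }U_2\xrightarrow{\ (\gamma_+^*)^{-1}\ }U_3\xrightarrow{\ \gamma_+\ }U_0 .$$

Each arrow has derivative $e^{i\theta/2}$ at $0$. For a function or a differential $f$, let $f^{[j]}$ be its pull-back by the iterate $\chi^j$, and let $f^\pm=f^{[\pm1]}$.

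On the even charts we put

$$F_0=P,\quad S=C\,dz\quad\text{on }U_0;\qquad F_0=P^*,\quad S=C^*dz\quad\text{on }U_2 .$$

Then $F_0-1/F_0^{[2]}-1/F_0^{[-2]}$ equals $p$ on $U_0$ and $p^*$ on $U_2$. We call it $p$ on both. On the odd charts we put

$$Y=F_0^+F_0^--1,\qquad \eta=\sum\frac{m_k\,ds}{s-s_k}.$$

The sum extends over the *nodes* $s_k\in(0,s_0)$, defined by $z_k=\gamma_-(s_k)$ on $U_1$ and by $z_k=\gamma_+(s_k)$ on $U_3$. Note that $Y=-D$ for the respective arc. In

$$\beta=\eta^++\eta^--S \tag{3.4}$$

all poles in a fixed neighborhood of $0$ cancel, except possibly a simple one at $0$. The maximum principle, applied on a circle at distance at least $\text{const}/n$ from the cancelled poles, gives $z\beta/dz=O(n^2)$ near $0$.

We now magnify the corner. In each chart we write the variable as $re^{\lambda w}$, $w=x+iy$, and put $N=anr^{1/\lambda}$. Here $r=r_n\to0$ will be chosen presently. All the objects above have period $iL$ in $w$. The map $\chi$ becomes $w\mapsto w+i\tau+o(1)$ and commutes with the period. We call $|y|<\tau$ the *inner strip* and $\tau<y<\pi+\tau$ the *outer strip*.

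From now on each statement is meant to hold on any given compact set of values of $w$, for all large $n$, and on both charts concerned. A differential is measured by its coefficient of $dw$. We use the following terms.

- For continuous $k(y)$, we write $f\prec k$ on a strip or line if $N^{-1}\log|f|\le e^xk(y)+o(1)$ uniformly on its compact subsets.
- We write $f\asymp k$ if $f\prec k$ and $1/f\prec-k$.
- We call $f$ *small* if on each compact subset it is $O(e^{-cN})$ for some $c>0$.
- We call $f$ *pure of weight $c$* if it is holomorphic, $f\prec ch$ everywhere, and $f\asymp ch$ for $y\notin L\mathbb Z$.

If $r_n\to0$ slowly enough, then $N\ge\sqrt n$ and

$$F_0\prec h_0\ \text{ everywhere},\qquad F_0\asymp h\ \text{ on the outer strip}, \tag{3.5}$$

$$p\prec-\sin2\tau\ \text{ on the inner strip}, \tag{3.6}$$

$$S^--S^+=2\pi i\sigma\,dw\ \text{ with }\ \sigma/N\to e^w/(2\pi)\ \text{ on the inner strip}. \tag{3.7}$$

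By a diagonal choice, it suffices to check these when first $n\to\infty$ and then $r\to0$. Relation (3.5) follows from $|P|\le e^{ng}$, (2.5), and (3.2). Relation (3.6) follows from Theorem 2.

As for (3.7), the differentials $S^-$ and $S^+$ are conjugate on the real axis and have the same residues $m_k$ at the nodes. So $\sigma$ is holomorphic on the inner strip and real on the axis. For fixed $r$ we have locally $\sigma/n=O(1/|y|)$. Multiplying by $(w-x_1)(w-x_2)$ on disks with real diameter $[x_1,x_2]$, we see that $\sigma/n$ is locally bounded. By (2.4) and Vitali's theorem, $(S^--S^+)/n$ tends to $d\log(\Phi\circ\gamma_-)$ on $U_1$ and to $-d\log(\Phi\circ\gamma_+)$ on $U_3$, both continued by reflection. By the behavior of $\Phi$ at the corner, these limits are $(1+o(1))iar^{1/\lambda}e^w\,dw$. This proves (3.7).

Powers of $n$ are now $e^{o(N)}$. Hence $\beta\prec0$ everywhere, and $\eta\prec0$ for $y\notin L\mathbb Z$.

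We shall use five rules, in which $f$ is holomorphic.

**(R1)** Let $f\prec\text{const}$ on a closed strip of width less than $\pi$, and let $k$ be a linear combination of $\cos y$ and $\sin y$. If $f\prec k$ on both edges, then $f\prec k$ on the strip.

**(R2)** If $f\prec\text{const}$ on an open strip, and $f\prec k$ there off a discrete set of horizontal lines, then $f\prec k$ on the strip.

**(R3)** If $X$ is pure of weight $c$ and $fX\prec k$ everywhere, then $f\prec k-ch$.

**(R4)** If $f\prec0$ on an open strip and $f$ is small on an open substrip, then $f$ is small on the whole strip.

**(R5)** Let $|f|$ have period $iL$. If $f\prec ch$ everywhere, $f\asymp ch$ on the outer strip, and $f^+f^-\asymp0$ on the inner strip, then $f$ is pure of weight $c$.

For (R1), apply the maximum principle on long rectangles to

$$N^{-1}\log|f|-e^xk(y)-\varepsilon\cosh(\kappa x)\cos\kappa(y-y_0),$$

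where $y=y_0$ is the middle line and $\kappa$ is slightly larger than $1$. Rules (R2) and (R3) follow from the sub-mean value inequality on small disks. In (R3) one uses that $N^{-1}\log|X|\to ce^xh$ in $L^1_{\rm loc}$. Rule (R4) is the two-constants theorem. For (R5), the formula $1/f^\pm=f^\mp/(f^+f^-)$ and (3.1) give $f\asymp ch$ for $0<|y|<2\tau$.

**THEOREM 3.** *In Case II, $F_0$ is pure of weight $1$ and $Y$ is pure of weight $2\cos\tau$. On the inner strip $S\prec h$, and there is a holomorphic $A\prec0$ with*

$$Y^+Y^-=1+F_0A. \tag{3.8}$$

*Proof.* On the inner strip $F_0^{[\pm2]}\asymp\sin(\tau\pm y)$. We apply (R1) to (3.6) on $|y|\le\tau'$ and let $\tau'\uparrow\tau$. This gives

$$p\prec-2\sin\tau\cos y=-\sin(\tau+y)-\sin(\tau-y).$$

Thus $A=pF_0^{[2]}F_0^{[-2]}\prec0$, and (3.8) follows by multiplying out. Furthermore, $F_0=1/F_0^{[2]}+1/F_0^{[-2]}+p\asymp h$ for $0<|y|<\tau$, because one term dominates. By (R2), $F_0\prec h$ everywhere. Hence, on the inner strip, $Y^+Y^-\to1$, and $S\prec h$ by (2.2).

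By (3.1) we have $Y\prec2h_0\cos\tau$ everywhere and $Y\asymp2h\cos\tau$ for $\tau<|y|<2\tau$. Since $Y^+Y^-\to1$, the latter relation also holds for $0<|y|<\tau$. By (R2), $Y\prec2h\cos\tau$ everywhere. In particular $F_0^+F_0^-\to1$ on the inner strip, and $F_0$ is pure by (R5). Then $Y\asymp2h\cos\tau$ on the whole outer strip, and (R5) applies to $Y$ as well. ∎

## 4. The Extreme Points near the Corner

So far the weights $m_k$ have been used only through (2.4) and Theorem 1. We now use them to locate individual extreme points.

**THEOREM 4.** *In Case II, all zeros of $Y$ in a given compact set of the $w$-plane are double when $n$ is large.*

*Proof.* By purity and periodicity it suffices to consider zeros close to the real axis. On the inner strip

$$Y^{[\pm2]}\asymp\sin2\tau\cos y\pm2\mu\sin y,\qquad \mu=\cos^2\tau\in(0,1),$$

and these two functions are conjugate on the axis. We can therefore write $1/Y^{[\pm2]}=\rho e^{\pm2i\psi}$, where $\rho$ and $\psi$ are holomorphic, and on the axis $\rho$ is positive and $\psi$ is real. Then

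$$N^{-1}\operatorname{Im}\psi\to\mu e^x\sin y,\qquad \psi'/N\to\mu e^w .$$

So the zeros of $\sin\psi$ form a real set $\Lambda$ with spacing of exact order $1/N$. Define $V$ by

$$-Y/\rho=4\sin^2\psi+V. \tag{4.1}$$

For $0<y<\tau$, formula (3.8) gives $V=-e^{-2i\psi}(F_0A)^-+e^{2i\psi}-2$, where $(F_0A)^-\prec-\sin y$. By symmetry and (R2),

$$V\prec\mu'|\sin y|\ \text{ on the inner strip},\qquad \mu'=\max(2\mu-1,0)<\mu. \tag{4.2}$$

Since $Y\le0$ on the axis, $V\ge0$ on $\Lambda$. At the nodes, whose $w$-coordinates we call $w_k$, we have $V=-4\sin^2\psi$. The rest of the proof has three parts.

(I) *A quadrature formula.* Let $x_0$ be real and bounded; it may depend on $n$. Put $\phi(w)=e^{-N(w-x_0)^2}$. Choose an interval $J\ni x_0$ whose ends have distance between $1$ and $2$ from $x_0$, and distance at least $n^{-2}$ from $\Lambda$ and from the nodes. We claim that every holomorphic $f\prec\mu|\sin y|$ satisfies

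$$\sum_{w_k\in J}m_k(f\phi)(w_k)=\pi\sum_{\xi\in\Lambda\cap J}\frac{\sigma(\xi)}{\psi'(\xi)}(f\phi)(\xi)+O(e^{-cN}), \tag{4.3}$$

where $c>0$ depends only on $\tau$ and the bound for $x_0$. Consider

$$H=S^--\pi\sigma(\cot\psi+i)\,dw=S^+-\pi\sigma(\cot\psi-i)\,dw .$$

Using the first form for $y>0$ and the second for $y<0$, we find that $H\prec-\min(1,2\mu)|\sin y|$ for $0<|y|<\tau$. Integrate $f\phi H$ around the rectangle $J\times[-\delta,\delta]$. On the horizontal sides the integrand is at most

$$\exp\bigl(N\{-e^x(\min(1,2\mu)-\mu)\sin\delta+\delta^2+o(1)\}\bigr).$$

On the vertical sides $|H|\le e^{o(N)}$, so the integrand is at most $e^{-N(1-O(\delta))}$. Both bounds are exponentially small for a small fixed $\delta$. The residue theorem now gives (4.3).

(II) *Every point of $\Lambda$ has a node nearby.* With $f=V$, formula (4.3) says that

$$4\sum m_k\phi(w_k)\sin^2\psi(w_k)+\pi\sum\frac{\sigma(\xi)}{\psi'(\xi)}\phi(\xi)V(\xi)=O(e^{-cN}).$$

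All terms are nonnegative, and $\sigma/\psi'\to1/(2\pi\mu)$. Taking for $x_0$ a point of $\Lambda$ or a node, we obtain, uniformly on bounded sets,

$$V(\xi)=O(e^{-cN}),\qquad m_k\sin^2\psi(w_k)=O(e^{-cN}). \tag{4.4}$$

Now apply (4.3) with $x_0=\xi\in\Lambda$ and $f(w)=\sin\psi(w)/(w-\xi)$. The right side is $\pm\pi\sigma(\xi)+o(1)$, which is of order $N$. Suppose that no node satisfies $|\psi(w_k)-\psi(\xi)|<\pi/2$. Then the left side is $O(N\sum_{w_k\in J} m_k|\sin\psi(w_k)|)$. This tends to $0$ by (4.4), since $m_k\le n$ and there are at most $2n+1$ nodes. So such a node exists.

(III) *There are no other zeros.* For $\xi\in\Lambda$ consider the cell

$$|\operatorname{Re}\psi(w)-\psi(\xi)|\le\pi/2,\qquad |y|\le\delta/2 .$$

Let $w$ lie on its boundary, where $|\sin\psi|\ge1$. Integrate

$$\frac{V(\zeta)\,e^{-N(\zeta-w)^2}}{(\zeta-w)\sin\psi(\zeta)}\,d\zeta$$

around the rectangle of (I) with $x_0=\operatorname{Re}w$. The Gaussian factor is at most $e^{4N\delta^2}$. For sufficiently small fixed $\delta$, the integral is exponentially small as in (I), because $\mu'<\mu$ in (4.2). By (4.4), so are the residues on $\Lambda$. Hence $V(w)/\sin\psi(w)\to0$ uniformly.

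By Rouché's theorem and (4.1), $Y$ has exactly two zeros in the cell. The node found in (II) accounts for both. The cells cover a neighborhood of any given real interval, which completes the proof. ∎

## 5. Derivation of a Recurrence

By Theorem 4, $Y$ has a holomorphic square root $f_1$ on any given rectangle for large $n$. This root is pure of weight $\cos\tau$. On the line $y=0$ we have $Y\le0$. On the line $y=L/2$, where $s$ is negative, $Y=|P\circ\gamma_\pm|^2-1$ is large and positive. Reflection in these two lines shows that

$$f_1(w+iL)=-f_1(w).$$

In particular $f_1^+f_1^-$ is periodic. By (3.8) there is a sign $\epsilon=\pm1$, depending on $n$ and the chart, such that $f_1^+f_1^--\epsilon\to0$ on the inner strip. Modulo the period, all zeros of $F_0$ lie in that strip, and there

$$(f_1^+f_1^--\epsilon)(f_1^+f_1^-+\epsilon)=F_0A .$$

Thus $F_0$ divides $f_1^+f_1^--\epsilon$.

For certain angles, the right angle among them, the weights $m_k$ must be carried through the recurrence. We therefore compute with formal sums $f+\alpha$ of a function and a differential, the product of two differentials being zero. These sums form a commutative ring, and pull-backs respect its operations. A sum $f+\alpha$ is invertible where $f\ne0$. The terms "holomorphic," "$\prec$," and "small" refer to both parts. Rules (R1)–(R5) remain valid; in (R3) one estimates first the function part and then the differential part.

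We put

$$F_1=f_1(1+\eta),\qquad e_0=1,\qquad e_1=\epsilon(1+\beta),\qquad e_{j+1}=e_j^+e_j^-/e_{j-1}.$$

The $e_j$ are holomorphic and periodic, and $e_j\asymp0$. Since $f_1$ vanishes at the nodes, each term of $f_1\eta$ is holomorphic. The maximum principle on small disks, applied term by term, gives $f_1\eta\prec h\cos\tau$. Hence $F_1$ is pure of weight $\cos\tau$. Moreover,

$$F_0^+F_0^--e_0=F_1\cdot f_1(1-\eta), \tag{5.1}$$

$$F_1^+F_1^--e_1=(f_1^+f_1^--\epsilon)(1+\beta)+f_1^+f_1^-S. \tag{5.2}$$

By (2.2), $S/F_0$ has only simple poles, and $f_1^+f_1^-$ vanishes at them. So the right side of (5.2) equals $F_0F_2$ with a holomorphic $F_2$.

Let $c_j=\cos j\tau$, and let $M\ge2$ be the least positive integer with $c_M\le0$.

**THEOREM 5.** *In Case II there are holomorphic $F_2,\dots,F_M$ with $F_j(w+iL)=(-1)^jF_j(w)$ and*

$$F_j^+F_j^-=e_j+F_{j-1}F_{j+1},\qquad 1\le j<M. \tag{5.3}$$

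*For $j<M$, $F_j$ is pure of weight $c_j$. Furthermore, $F_M\prec c_Mh_0$ everywhere and $F_M\asymp c_Mh$ on the outer strip.*

*Proof.* Let $1\le j<M$. Assume that $F_0,\dots,F_{j+1}$ have been constructed and that $F_{j-1}$ and $F_j$ are pure of the stated weights. Write $X=F_{j+1}$ and $c=c_{j+1}=2c_j\cos\tau-c_{j-1}$. The periodicity of $X$ follows from (5.3).

(I) On the outer strip $F_j^+F_j^-\asymp2c_jh\cos\tau$, and this term dominates $e_j$. So $X\asymp ch$ there. By (R3),

$$X\prec2c_jh_0\cos\tau-c_{j-1}h$$

everywhere. This bound vanishes at $y=\pm\tau$, so (R1) gives $X\prec0$ on the inner strip. Thus $X\prec ch_0$. If $j+1=M$ we are done. From now on let $j+1<M$, so that $c>0$.

(II) Shifting (5.3) gives $F_{j-1}^\pm X^\pm\equiv-e_j^\pm$ modulo $F_j$. Also $F_{j-1}^+F_{j-1}^-\equiv e_{j-1}$ modulo $F_j$, by (5.1) or (5.3). Multiplication yields $X^+X^-\equiv e_{j+1}$. Hence there is a holomorphic $Z=F_{j+2}$ with

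$$X^+X^-=e_{j+1}+F_jZ. \tag{5.4}$$

(III) Let $d$ be the largest number in $[0,c]$ such that $X\prec dh$ for $|y|\le\tau$. There $X^+X^-\prec(c-d)|\sin y|$. By (5.4) and (R3), $Z\prec\text{const}$ everywhere and $Z\prec(c-d)\sin\tau$ at $y=\pm\tau$. Rule (R1) then gives

$$F_jZ\prec(c-d)\tan\tau\cos y-c_j\sin(\tau-|y|),\qquad |y|\le\tau. \tag{5.5}$$

Suppose that $d<c$. For small $\delta>0$ the right side of (5.5) is positive near $|y|=\tau-\delta$, and so it also bounds $X^+X^-$ there. One of these two factors is evaluated in the outer strip (modulo the period) and is $\asymp c|\sin y|$. Dividing by it, we find on the lines $y=\pm\delta$ that

$$X\prec(c-d)\tan\tau\cos(\tau-\delta)-c_j\sin\delta-c\sin(\tau-\delta)=-d\sin\tau\cos\delta-\kappa\sin\delta,$$

where

$$\kappa=c_j-c\cos\tau-(c-d)\frac{\sin^2\tau}{\cos\tau}\ \ge\ c_j-\frac{c_{j+1}}{\cos\tau}=\sin j\tau\,\tan\tau>0 .$$

By (R1), $X\prec-d\sin\tau-\kappa\tan\delta$ on $y=0$. Applying (R1) on $[0,\tau]$ and on $[-\tau,0]$, we obtain $X\prec d'h$ for $|y|\le\tau$ with some $d'>d$. This contradicts the choice of $d$.

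Thus $d=c$. Now (5.5) shows that $F_jZ$ is small on the inner strip. By (5.4) and (R5), $X$ is pure of weight $c$. ∎

## 6. Convergence Behavior

**THEOREM 6.** *If the closed Jordan region $B$ has an outward corner, then Case II does not occur. Consequently (1.2) holds, and $n^{-1}\log|P_n|\to g$ in $L^1_{\rm loc}(\mathbb C)$.*

*Proof.* Assume Case II, so that Theorem 5 applies.

*Subcase IIa: $c_M<0$.* We have $F_M\prec0$ on $y=0$ and $F_M\prec c_M\sin\tau$ on $y=2\tau$. The combination of $\cos y$ and $\sin y$ with these two values is strictly smaller than $c_M\sin(y-\tau)$ on $[0,2\tau)$. By (R1), this contradicts $F_M\asymp c_Mh$ for $\tau<y<2\tau$.

*Subcase IIb: $c_M=0$.* Here $M\tau=\pi/2$, that is, $\theta=2\pi/(M+1)$, and $(2M+2)\tau=L$. Write $F_j=f_j(1+\ell_j)$ with a function $f_j$ and a meromorphic differential $\ell_j$. Thus $\ell_0=0$ and $\ell_1=\eta$. We have $F_M\prec0$ everywhere and $f_M\asymp0$ on the outer strip. By the maximum principle for the limit functions,

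$$N^{-1}\log|f_M|\to0\quad\text{in }L^1_{\rm loc}. \tag{6.1}$$

Let $\approx$ mean that the difference is small. For $1\le j<M$, the term $e_j$ in (5.3) is relatively small on the outer strip, so that $\ell_{j+1}\approx\ell_j^++\ell_j^--\ell_{j-1}$ there. By induction, for $1\le j\le M$,

$$\ell_j\approx\eta^{[j-1]}+\eta^{[j-3]}+\dots+\eta^{[1-j]},\qquad (j-1)\tau<y<L-(j-1)\tau .$$

For $0<y<2\tau$ it follows that

$$\ell_M^{[M+1]}-\ell_M^{[M-1]}\approx\eta^{[2M]}-\eta .$$

In the same range $\eta^{[2M+2]}+\eta^{[2M]}\approx\beta^{[2M+1]}$ by (3.4), because $S$ is small on the inner strip and its periodic copies. With the abbreviation $\alpha^\dagger=\alpha+\alpha^{[2M+2]}$ we obtain

$$\eta^\dagger\approx q:=\beta^{[2M+1]}-\ell_M^{[M+1]}+\ell_M^{[M-1]},\qquad 0<y<2\tau .$$

Put $W=f_M^{[M+1]}f_M^{[M-1]}$. Both $W$ and $Wq$ are holomorphic, periodic, and $\prec0$ everywhere. By (R4), $W(\eta^\dagger-q)$ is small for $0<y<L$. By periodicity it is also small for $-L<y<0$.

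On the inner strip the two differentials $\eta-S^\mp=\beta^\mp-\eta^{[\mp2]}$ are holomorphic and $\prec0$, and $S^\mp$ is small for $0<\pm y<\tau$. Hence each of

$$W\bigl((\eta-S^-)^\dagger-q\bigr),\qquad W\bigl((\eta-S^+)^\dagger-q\bigr)$$

is holomorphic and $\prec0$ on the inner strip, and is small on one half of it. By (R4) both are small on all of it. Subtracting, we see that $W(S^--S^+)^\dagger$ is small there. But $(S^--S^+)^\dagger/N\to2ie^w\,dw$ by (3.7). So $W$ is small on the inner strip, contrary to (6.1).

Every convergent subsequence in (2.3) therefore belongs to Case I, and the assertions follow. ∎

**THEOREM 7.** *If the closed Jordan region $B$ has a piecewise analytic boundary and an outward corner, then $E_n$ is finite for large $n$, it has $n+o(n)$ points, and (1.3) and (1.4) hold.*

*Proof.* Let $\gamma([0,1])$ be one of the boundary arcs, and form $D$ and $G$ by (2.6) in a neighborhood of $[0,1]$. By Theorem 6, $n^{-1}\log|1-D|\to G$ in $L^1_{\rm loc}$. At nonreal points near $(0,1)$ we have $G>0$. Hence every limit $v$ of $n^{-1}\log|D|$ equals $G$ almost everywhere near $(0,1)$, and therefore everywhere near $(0,1)$. In particular $D\not\equiv0$ for large $n$.

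By upper semicontinuity $v(0)\ge0$ and $v(1)\ge0$, so the Riesz measure of $v$ has no atom at either end. Its mass on $[0,1]$ is thus $2\omega(\gamma([0,1]))$. Interior extreme points are at least double zeros of $D$, and so

$$\limsup_{n\to\infty}\ n^{-1}\,\#\bigl(E_n\cap\gamma([0,1])\bigr)\le\omega(\gamma([0,1])).$$

Summation over the arcs gives $\limsup \#E_n/n\le1$. Every limit of the left side of (1.3) thus has mass at most $1$. By Theorem 1 it dominates $\omega$, so it equals $\omega$.

If (1.4) failed, then along a subsequence $|D|\le e^{-cn}$ on some interval, for one of the arcs and some $c>0$. By the two-constants theorem, a corresponding limit $v$ would be negative near the midpoint of that interval. This contradicts $v=G\ge0$. ∎

The proof gives no rate in (1.2) or (1.3), and it does not decide whether $\#E_n-n$ is bounded. It also does not cover boundaries whose only singular points have interior angle $0$ or $\pi$.

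## 7. Applications

We return to the regions treated numerically in [12, Section 6].

(a) *Confocal ellipses.* On the curve $z=\frac12(\zeta+\zeta^{-1})$, $|\zeta|=r<1$, one has $T_n=2^{-n}(\zeta^n+\zeta^{-n})$. The zeros lie in $[-1,1]$, there are $2n$ extreme points, and $1-|P_n|^2\le4r^{2n}$ on the boundary. So (1.2), (1.3), and (1.4) all fail, and the corner cannot simply be omitted from the hypotheses.

(b) *The square with vertices $\pm1\pm i$.* The polynomial $T_{16}$ tabulated in [12, Table II] has all its zeros on the diagonals. By Theorem 6, only $o(n)$ zeros of $T_n$ lie there. By Theorem 7 and the Schwarz–Christoffel formula, the segment from $1$ to $1+iy$, $0\le y\le1$, carries $n\vartheta/(2\pi)+o(n)$ extreme points, where $\vartheta\in[0,\pi/4]$ is determined by

$$\int_0^{\vartheta}(\cos2s)^{1/2}\,ds=y\int_0^{\pi/4}(\cos2s)^{1/2}\,ds .$$

This is the limit law for the locations listed in [12, Table I].

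(c) *Rectangles and other polygons.* Every simple polygon, convex or not, has an interior angle less than $\pi$. Theorems 6 and 7 therefore apply to all of them. In particular, no limit distribution of the zeros for a triangle or a rectangle is carried by an interior skeleton.

(d) *Circular sectors $S_\alpha=\{z:|z|\le1,\ |\arg z|\le\alpha\}$.* For $0<\alpha<\pi$ there are right angles at $e^{\pm i\alpha}$. Hence (1.2), (1.3), and (1.4) hold for each of these sectors, whatever the angle at the vertex.
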